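# From scalar invariance to global identification: Exact identified sets in score-driven factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all parameters that generate the same law in a score-driven factor model whose score is scaled by a fractional power of the inverse Fisher information. Buccheri, Corsi and Dzuverovic (2024) argue that a diagonal score coefficient and an information matrix that is not block diagonal identify the factors up to one scalar. With constant loadings, we show that this conclusion fails at every parameter value if the autoregressive matrix is scalar or unrestricted. For diagonal autoregressive matrices, we give a linear rank condition that ensures global identification and is also necessary under square-root scaling. With score-driven loadings, we prove identification up to scale, signs and labels without any block condition on the information matrix, and with an autoregressive matrix that may be scalar or full. This result excludes random and time-varying rotations, and also identifies the number of factors and the scaling exponent. Nonlinear factor models are covered as well.

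**Keywords:** Identification, Factor models, Score-driven models, Time-varying loadings.

## 1 Introduction

Latent factors are useful summaries of large economic and financial panels, but an individual factor can be interpreted only if the distribution of the data determines it. In parameter-driven models, a change of basis of the factors leaves this distribution unchanged, and a basis is usually selected by restricting the loadings; see Bai and Li (2012).

This paper concerns factor models in the score-driven class of Creal et al. (2013) and Harvey (2013), such as that of Creal et al. (2014). Buccheri, Corsi and Dzuverovic (2024), henceforth BCD, had the idea that scaling the score by $\mathcal I^{-\beta}$, where $\mathcal I$ is the Fisher information and $0<\beta<1$, can itself select a basis. Their Theorem 3.1 is a commutation criterion for a constant change of basis. From it they infer identification up to a scalar whenever the score coefficient $A$ is diagonal and $\mathcal I$ is not block diagonal. Their Theorem 4.2 does the same for time-varying loadings.

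Our first contribution is to replace the commutation criterion by the exact identified set. With constant loadings, this set depends on the autoregressive matrix $B$, which does not enter the assumptions of BCD. If $B$ is scalar or unrestricted, a model with $r\ge2$ factors has at least $r$ unidentified directions. If $B$ is diagonal and not scalar, and no two factors have the same coefficients, global identification up to scale, signs and labels holds for almost all loadings. For $\beta=1/2$, a linear rank condition decides the question at each parameter value.

Our second contribution concerns score-driven loadings. Here two equivalent models could in principle be linked by matrices that change with time and depend on the whole history, or by no change of basis at all. We prove that they are always linked by a constant multiple of an orthogonal matrix. A diagonal $A$ with distinct entries then gives scalar identification. The block condition of BCD is not needed, $B$ need not be diagonal, and one more series than factors is enough.

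Two other works are close to ours. Artemova (2025) obtains identification under inverse-information scaling through an orthogonality constraint on the loadings. Barigozzi and D'Innocenzo (2026) study high-dimensional models with score-driven factors and prove set-consistency, leaving the factors determined up to an invertible matrix. Both take the loadings to be constant. We borrow two tools. One is the centre of a family of forms (Harrison, 1975), which Fang et al. (2025) apply to simultaneous block diagonalization. The other is the rank argument for accessibility of discrete-time control systems; see Jakubczyk and Sontag (1990).

Section 2 characterizes observational equivalence and Section 3 treats scalar identification. Section 4 covers time-varying loadings and nonlinear models. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2 Equivalence in parameter-driven *versus* score-driven factor models

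A parameter-driven model $y_t=\Lambda\alpha_t+\epsilon_t$, with $\alpha_t$ an unrestricted vector autoregression, keeps its form when $(\Lambda,\alpha_t)$ is replaced by $(\Lambda T,T^{-1}\alpha_t)$. The score-driven counterpart is

$$
y_t=\Lambda f_t+\epsilon_t,\qquad f_{t+1}=c+A\,\mathcal I^{-\beta}\Lambda'u_t+Bf_t,\qquad t\ge1. \tag{2.1}
$$

Throughout, $\beta\in(0,1)$ and $2\le r<n$. The $n\times r$ matrix $\Lambda$ has rank $r$, and $A$ is non-singular. The errors are i.i.d. with mean zero and a positive $C^1$ density $p$. We assume that $u_t=-\nabla\log p(\epsilon_t)$ has mean zero and finite covariance $J\succ0$, where $\succ0$ means symmetric and positive definite. The score of the factors is then $\Lambda'u_t$, and $\mathcal I=\Lambda'J\Lambda$. Matrix powers are principal powers, and $\mathcal F_t=\sigma(y_1,\dots,y_t)$.

The parameter is $\theta=(p,\Lambda,c,A,B,f_1)$, with $f_1$ deterministic. Two parameters are *equivalent* if they give the same law of $(y_t)_{t\ge1}$. For $W\succ0$, put

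$$
R_{\mathcal I}(W)=\mathcal I^{-\beta}(\mathcal IW)^{\beta}.
$$

**Proposition 2.1.** *For a given $\beta$, the parameters $\theta$ and $\bar\theta$ are equivalent if and only if $\bar p=p$, $\bar r=r$ and, for some non-singular $T$,*

$$
\bar\Lambda=\Lambda T,\qquad \bar f_1=T^{-1}f_1,\qquad \bar c=T^{-1}c,\qquad \bar B=T^{-1}BT, \tag{2.2}
$$

$$
T\bar AT'=A\,R_{\mathcal I}(TT'). \tag{2.3}
$$

The usual initializations $f_1=0$ and $f_1=(I-B)^{-1}c$ are preserved by (2.2), so imposing either one changes nothing below.

Equation (2.3) can be solved for $\bar A$ whatever $T$ is. With constant loadings, fractional scaling therefore removes no change of basis until the coefficients are restricted. The different formula in Proposition 2.1 of BCD is derived from the rule

$$
(T'^{-1}\bar{\mathcal I}\,T^{-1})^{-\beta}=T^{\beta}\bar{\mathcal I}^{-\beta}(T^{\beta})',
$$

which is false in general. For example, if $T$ is a planar rotation, the left side rotates $\bar{\mathcal I}^{-\beta}$ by the full angle and the right side by a fraction $\beta$ of it.

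If $T=qO$ with $q>0$ and $O$ orthogonal, then $\bar A=q^{2\beta-2}O'AO$ and $\bar B=O'BO$. Diagonality can thus never determine the common scale, the signs or the labels of the factors. We call $\theta$ *scalar-identified* in a parameter space if every equivalent parameter in that space has $T=qP$, with $q>0$ and $P$ a signed permutation matrix.

## 3 Global scalar identification

Unless stated otherwise, the parameter space in this section consists of all models (2.1) with $A=\operatorname{diag}(a_1,\dots,a_r)$ and $B=\operatorname{diag}(b_1,\dots,b_r)$. The *centre* of a family of symmetric matrices is the linear space of matrices $R$ such that $SR$ is symmetric for every member $S$. Put $H=\mathcal I^{\beta-1}$, and let $\mathcal Z$ be the centre of $\{A,AB,H\}$. The following assumptions concern the true parameter only.

**Assumption 1.** The pairs $(a_i,b_i)$, $i=1,\dots,r$, are distinct.

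**Assumption 2.** $\mathcal Z$ contains only scalar matrices.

Assumption 2 says that a linear system in the $r^2$ entries of $R$ has rank $r^2-1$. Equivalently, no change of basis puts the three quadratic forms $A$, $AB$, $H$ in a common non-trivial block diagonal form; compare Fang et al. (2025). Indeed, an element of $\mathcal Z$ is self-adjoint for $H\succ0$, and its eigenspaces are orthogonal for all three forms. Conversely, the projection on a block belongs to $\mathcal Z$.

When $HR\succ0$, put $W_{\mathcal I}(R)=\mathcal I^{-1}(\mathcal I^{\beta}R)^{1/\beta}$. By Lemma B.1, this is the inverse of the map $R_{\mathcal I}$.

**Theorem 3.1.**

*(i) The parameters equivalent to $\theta$ are exactly those given by (2.2)–(2.3) with $T=W^{1/2}O$, where*

$$
R\in\mathcal Z,\qquad HR\succ0,\qquad W=W_{\mathcal I}(R),\qquad WB=BW, \tag{3.1}
$$

*and $O$ is an orthogonal matrix that diagonalizes both $B$ and $W^{-1/2}ARW^{-1/2}$. Such an $O$ exists for every solution of (3.1).*

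*(ii) Under Assumptions 1 and 2, $\theta$ is scalar-identified.*

*(iii) Assumption 1 is always necessary. If $\beta=1/2$, or $B$ is scalar, or the $b_i$ are distinct, then the last condition in (3.1) is automatic and Assumption 2 is necessary too.*

In the remaining cases we do not claim that Assumption 2 is necessary. The exact criterion there is Assumption 1 together with the absence of non-scalar solutions of (3.1). The next result shows how the answer depends on $B$.

**Proposition 3.2.**

*(i) If the $b_i$ are distinct, $\theta$ is scalar-identified if and only if no reordering of the factors makes $\mathcal I$ block diagonal.*

*(ii) Fix $p$, $A$ and a non-scalar $B$ satisfying Assumption 1. Then $\theta$ is scalar-identified for Lebesgue almost every $\Lambda$ and all $c$, $f_1$.*

*(iii) Suppose that $B$ is scalar, or that the parameter space restricts $A$ to be diagonal and leaves $B$ free. Then $\theta$ is not scalar-identified, even locally. The matrices $TT'$ of the equivalent parameters form a manifold of dimension at least $r$.*

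All these conditions involve the loadings only through $\mathcal I$, so they do not depend on the order of the series.

## 4 Generalizations

### 4.1 Time-varying loadings

Let $\lambda_{i,t}'$ be row $i$ of $\Lambda_t$. Its score is $u_{i,t}g_t$. With $\mathcal I_t=\Lambda_t'J\Lambda_t$, consider

$$
\begin{aligned}
y_t&=\Lambda_tg_t+\epsilon_t,\\
\lambda_{i,t+1}&=d_i+u_{i,t}D_ig_t+F_i\lambda_{i,t},\qquad i=1,\dots,n,\\
g_{t+1}&=c+A\,\mathcal I_t^{-\beta}\Lambda_t'u_t+Bg_t .
\end{aligned}\tag{4.1}
$$

This is the model of Section 4.1 of BCD with an unscaled loading score and with loading coefficients that act row by row. It contains the diagonal and scalar specifications that they implement. The parameter now includes $r$, $\beta$ and the deterministic starting value $(\Lambda_1,g_1)$. None of the $r\times r$ coefficient matrices is assumed diagonal.

**Assumption 3.** Each $D_i\succ0$, and $A,B,F_1,\dots,F_n$ are non-singular.

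**Assumption 4.** The vector $u_t$ has a Lebesgue density, and every $\Lambda_t$ has rank $r$ almost surely.

The density exists for Gaussian and Student-$t$ errors, since the Jacobian of $\nabla\log p$ is then non-singular almost everywhere. The rank condition only says that $\mathcal I_t^{-\beta}$ is defined.

**Theorem 4.1.** *Two models (4.1) satisfying Assumptions 3 and 4 are equivalent if and only if $\bar p=p$, $\bar r=r$, $\bar\beta=\beta$ and, for a constant $T=qO$ with $q>0$ and $O$ orthogonal,*

$$
\begin{gathered}
\bar c=T^{-1}c,\qquad \bar A=q^{2\beta-2}O'AO,\qquad \bar B=O'BO,\\
\bar d_i=T'd_i,\qquad \bar D_i=T'D_iT,\qquad \bar F_i=O'F_iO,
\end{gathered}\tag{4.2}
$$

*and $(\bar\Lambda_1,\bar g_1)=(\Lambda_1T,T^{-1}g_1)$. In that case $(\bar\Lambda_t,\bar g_t)=(\Lambda_tT,T^{-1}g_t)$ for all $t$.*

The columns of $O$ must be common eigenvectors of all coefficient matrices that are restricted to be diagonal. This gives the following consequence.

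**Corollary 4.2.** *Consider the models satisfying Assumptions 3 and 4. If $A$ is restricted to be diagonal, every parameter with distinct $a_1,\dots,a_r$ is scalar-identified. If all of $A,B,D_i,F_i$ are restricted to be diagonal, a parameter is scalar-identified if and only if no two factors have the same entries in all these matrices.*

Thus any non-singular scalar $B$, which destroys identification with constant loadings, is harmless once the loadings respond to the score, however weakly.

### 4.2 Nonlinear observation densities

Let $y_t$ have conditional law $p(\cdot\mid h_t)$ with $h_t=\Lambda f_t$, where the family is known and distinct values of $h$ give distinct laws. Assume that the score $u_t$ with respect to $h_t$ has conditional mean zero and finite conditional covariance $J(h_t)\succ0$. The factors follow (2.1) with $\mathcal I_t=\Lambda'J(h_t)\Lambda$ in place of $\mathcal I$. Let $\mathcal S$ be the set of positive definite matrices in the support of some $\mathcal I_t$, and put $\mathcal H=\{\mathcal I^{\beta-1}:\mathcal I\in\mathcal S\}$.

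**Theorem 4.3.** *Proposition 2.1 holds with (2.3) required for every $\mathcal I\in\mathcal S$. Moreover:*

*(i) Among models with diagonal $A$ and $B$, a parameter is scalar-identified if Assumption 1 holds and the centre of $\{A,AB\}\cup\mathcal H$ contains only scalar matrices. For $\beta=1/2$ these conditions are also necessary.*

*(ii) If the centre of $\mathcal H$ contains only scalar matrices and $A$, $B$ are unrestricted, the admissible $T$ are exactly the positive multiples of orthogonal matrices.*

## 5 Examples

### 5.1 Constant loadings

Let $\beta=1/2$, $A=\operatorname{diag}(0.1,0.3)$, $B=0.9I$ and $\mathcal I=N^2$, and put

$$
N=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
\bar N=\begin{pmatrix}6&1\\1&2/3\end{pmatrix},\quad
O=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\quad
T=\frac1{\sqrt2}\begin{pmatrix}1&-1/3\\3&1\end{pmatrix}.
$$

Direct multiplication gives $NT=O\bar N$ and $TA=AO$. Hence $(T'\mathcal IT)^{1/2}=\bar N$ and $TA\bar N^{-1}T'=AN^{-1}$. By (A.1) below, $(\Lambda T,T^{-1}f_t)$ is an equivalent model with the *same* $A$ and $B$. Both models satisfy the assumptions of BCD, yet each new factor mixes the two original ones.

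A non-scalar $B$ does not always repair this. Take $\beta=1/2$, $A=\operatorname{diag}(0.1,0.2,0.3)$, $B=\operatorname{diag}(0.9,0.9,0.7)$ and

$$
H=\mathcal I^{-1/2}=\begin{pmatrix}2&1&1\\1&5&-1\\1&-1&3\end{pmatrix}.
$$

No reordering makes $\mathcal I$ block diagonal. For $z=(1,1,0)'$, however, $Hz=30Az$ and $Bz=0.9z$, so $zz'A\in\mathcal Z$. Scalar identification fails by Theorem 3.1(iii).

The constant-loading simulations of BCD use $B=\operatorname{diag}(0.9,0.7)$, and Proposition 3.2(i) confirms identification for that design. Their macro-financial application uses a common autoregressive coefficient. By Proposition 3.2(iii), the individual factors of its multi-factor models with free loadings are not identified. Equivalent parameters do give the same likelihood and forecasts.

### 5.2 Poisson counts

Let the $y_{i,t}$ be conditionally independent Poisson variables with means $\exp(\lambda_i'f_t)$, so that $\mathcal I_t=\sum_i\exp(\lambda_i'f_t)\lambda_i\lambda_i'$. Suppose that any $r$ of the $\lambda_i$ are linearly independent and that the origin is interior to their convex hull.

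Every point of $\mathbb R^r$ is then within a bounded distance of a possible value of $f_2$. For each vertex $\lambda_i$ of the hull, we can therefore let $f_2$ diverge so that $\exp(-\lambda_i'f_2)\mathcal I_2\to\lambda_i\lambda_i'$. If $R$ is in the centre of $\mathcal H$, then $R\mathcal I_2^{1-\beta}$ is symmetric, and in the limit so is $R\lambda_i\lambda_i'$. Thus all vertices are eigenvectors of $R$. There are at least $r+1$ of them, and any $r$ are independent, so $R$ is scalar. By Theorem 4.3(ii), a diagonal $A$ with distinct entries gives scalar identification with $B$ unrestricted.

## 6 Conclusions

We have described the identified set of score-driven factor models under fractional information scaling. When the information is constant, identification depends jointly on $A$, $B$ and $\mathcal I$, and it requires some difference in persistence across factors. When the loadings are score-driven, the variation of the information removes every transformation except constant scaled orthogonal ones. A diagonal score coefficient with distinct entries then leaves only scale, signs and labels undetermined.

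# Appendix

## A Proofs of the main results

The lemmas used here are proved in Appendix B, independently of the main results. "Null" refers to Lebesgue measure. The map $X\mapsto X'JX$ is a submersion on the $n\times r$ matrices of rank $r$, so preimages of null sets are null.

### A.1 Proof of Proposition 2.1

We allow the information to vary, so that the proof also covers Section 4.2. Suppose that the laws agree. In model (2.1), the law of $y_1$ determines its mean and then $p$. Run both filters on the same data. Equality of the conditional laws gives $\Lambda f_t=\bar\Lambda\bar f_t$ a.s., so both filters use the same $u_t$.

At time $t+1$, this is an equality of affine functions of $u_t$ with $\mathcal F_{t-1}$-measurable coefficients. Since $u_t$ has non-singular conditional covariance,

$$
\Lambda(c+Bf_t)=\bar\Lambda(\bar c+\bar B\bar f_t),\qquad
\Lambda A\mathcal I_t^{-\beta}\Lambda'=\bar\Lambda\bar A\bar{\mathcal I}_t^{-\beta}\bar\Lambda'.
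$$

The second equation shows that $\Lambda$ and $\bar\Lambda$ have the same range. Thus $\bar r=r$, $\bar\Lambda=\Lambda T$ and $\bar f_t=T^{-1}f_t$. As $f_2$ has non-singular covariance, the first equation at $t=2$ gives the rest of (2.2). The second becomes

$$
T\bar A\,(T'\mathcal I_tT)^{-\beta}T'=A\mathcal I_t^{-\beta}. \tag{A.1}
$$

With $W=TT'$, we have $T'\mathcal I_tT=T'(\mathcal I_tW)T'^{-1}$, so $(T'\mathcal I_tT)^{-\beta}T'=T'(\mathcal I_tW)^{-\beta}$. Hence (A.1) is equivalent to (2.3) at $\mathcal I_t$. By continuity, it holds a.s. for all $t$ exactly when it holds on $\mathcal S$.

Conversely, (2.2) and (A.1) give $\bar f_t=T^{-1}f_t$ by induction, so the laws agree. ∎

### A.2 Proof of Theorem 3.1

(i) Let $T$ give diagonal $\bar A$ and $\bar B$. Put $W=TT'$ and $R=R_{\mathcal I}(W)$. The matrices

$$
AR=T\bar AT',\qquad BAR=T\bar B\bar AT',\qquad BW=T\bar BT'
$$

are symmetric, and $HR\succ0$ by Lemma B.1. This proves (3.1). The polar decomposition $T=W^{1/2}O$ gives

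$$
\bar A=O'W^{-1/2}ARW^{-1/2}O,\qquad \bar B=O'BO. \tag{A.2}
$$

Conversely, assume (3.1). The symmetric matrices $B$ and $AR$ commute because their product is symmetric. As $B$ also commutes with $W$, it commutes with $W^{-1/2}ARW^{-1/2}$. A common orthogonal diagonalizer $O$ therefore exists. For any such $O$, the matrices (A.2) are diagonal, and Proposition 2.1 applies.

(ii) By Assumption 2, $R$ is scalar, and hence so is $W$. Then $O$ diagonalizes $A$ and $B$. By Assumption 1, their joint eigenspaces are the coordinate axes, so $O$ is a signed permutation.

(iii) If two pairs $(a_i,b_i)$ coincide, every rotation of the corresponding coordinate plane is admissible.

Next, every $R\in\mathcal Z$ satisfies $ABR=R'AB=ARB$, so $R$ and $R'$ commute with $B$. Suppose also that $HR\succ0$. We check that $W$ commutes with $B$ in the three cases.

- If $\beta=1/2$, then $W=R'R$ by Lemma B.1.
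- If $B$ is scalar, there is nothing to check.
- If the $b_i$ are distinct, $R$ is diagonal. Symmetry of $HR$ means that $R$ commutes with $H$, hence with $\mathcal I$. So $W=R^{1/\beta}$ is diagonal.

In each case, a non-scalar $R_0\in\mathcal Z$ yields the solution $R=I+\varepsilon R_0$ of (3.1) for small $\varepsilon\neq0$. The corresponding $W=TT'$ is not scalar. ∎

### A.3 Proof of Proposition 3.2

(i) By A.2, $\mathcal Z$ consists of the diagonal matrices that commute with $\mathcal I$. These are all scalar exactly when no reordering makes $\mathcal I$ block diagonal.

(ii) Put $G=H^{-1}$. Every $R\in\mathcal Z$ commutes with $B$ and with $GA$. These linear equations have only scalar solutions as soon as one of their minors of order $r^2-1$ is non-zero. The minors are polynomials in the symmetric matrix $G$, so it suffices to find one *complex* symmetric $G$ with only scalar solutions.

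Choose a unit vector $z_1$ that is not an eigenvector of $B$. Complete it to an orthonormal basis with $z_j'Bz_1\ne0$ for all $j\ge2$. Let $G_0$ be real symmetric with these eigenvectors and distinct eigenvalues. A matrix commuting with $G_0$ is diagonal in this basis, and it is scalar if it also commutes with $B$.

Take a complex diagonal $L$ with $L^2=A^{-1}$, and put $G=LG_0L$. Then $GA=LG_0L^{-1}$ and $B=LBL^{-1}$, so this $G$ has the required property. Assumption 2 therefore holds for almost all $G=\mathcal I^{1-\beta}$, and so for almost all $\Lambda$.

(iii) If $B$ is scalar, $\mathcal Z$ is the centre of $\{A,H\}$. Choose $S$ with $S'HS=I$ and $S'AS$ diagonal. Then $SDS^{-1}\in\mathcal Z$ for every diagonal $D$, so $\dim\mathcal Z\ge r$. By Theorem 3.1 and Lemma B.1, the admissible $TT'$ form a diffeomorphic image of an open subset of $\mathcal Z$ containing $I$.

If the $a_i$ are distinct, $O$ in (A.2) can be chosen to tend to $I$ as $R\to I$. Otherwise small rotations are admissible. In either case identification fails locally. Finally, (2.3) does not involve $B$, so the same matrices $T$ are admissible when $B$ is free. ∎

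### A.4 Proof of Theorem 4.1

Sufficiency follows by substitution in (4.1) and induction. For necessity, we first fix notation that is also used in Appendix B.

Let $\phi$ be the affine bijection of $\mathbb R^{n\times r}$ that acts on row $i$ by $\lambda\mapsto d_i+F_i\lambda$. Let $V(g)$ have rows $(D_ig)'$. Put $K_t=A\mathcal I_t^{-\beta}\Lambda_t'$, which has rank $r$. Replacing $u_t$ by a free vector $u\in\mathbb R^n$ gives

$$
\Lambda_{t+1}(u)=\phi(\Lambda_t)+\operatorname{diag}(u)V(g_t),\qquad g_{t+1}(u)=c+Bg_t+K_tu. \tag{A.3}
$$

A map $X(u)=X_0+\operatorname{diag}(u)V$ is called a *row pencil*. A number $\mu$ is *frozen* for it if $\mu$ is an eigenvalue of $X(u)'JX(u)$ for every $u$. We write $X^+=(X'X)^{-1}X'$.

Since $u_t$ has a density and is independent of $\mathcal F_{t-1}$, Fubini's theorem gives the following principle.

> **(P)** If a Borel set in $\mathbb R^n$ depends measurably on $\mathcal F_{t-1}$, then a.s. it contains $u_t$ only if it has positive measure. In particular, a.s. a rational equation in $u$ with $\mathcal F_{t-1}$-measurable coefficients holds at $u_t$ only if it holds identically.

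We use (P) and Lemma B.2 countably many times and argue along a path outside all the exceptional events. "Eventually" means for all $t$ beyond a time that may depend on the path. By Lemma B.2, eventually all $r\times r$ minors of $\Lambda_t$ and of $\phi(\Lambda_t)$ are non-zero.

*Step 1: the loading spaces agree.* As in A.1, $\bar p=p$, the scores $u_t$ are common to both models, and $\Lambda_tg_t=\bar\Lambda_t\bar g_t$. By (P),

$$
\Lambda_{t+1}(u)g_{t+1}(u)=\bar\Lambda_{t+1}(u)\bar g_{t+1}(u)\quad\text{for all }u.
$$

The linear terms give

$$
\phi(\Lambda_t)K_t-\bar\phi(\bar\Lambda_t)\bar K_t=E_t,
$$

where $E_t$ is diagonal with entries $\bar g_t'\bar D_i(\bar c+\bar B\bar g_t)-g_t'D_i(c+Bg_t)$. Put $\Pi_t=I-\bar\Lambda_t\bar\Lambda_t^+$. Since $\bar K_t\Pi_t=0$, eventually

$$
\mathcal I_t^{-\beta}\,\Lambda_t'\Pi_t=A^{-1}\phi(\Lambda_t)^+E_t\Pi_t .
$$

By (A.3), both $\Lambda_t'\Pi_t$ and the right side are rational functions of $u_{t-1}$. By (P), the equation holds on a set of values of $u_{t-1}$ of positive measure. By Lemma B.4, the pencil $\Lambda_t(\cdot)$ eventually has no frozen value. Lemma B.5, applied to each column, gives $\Lambda_t'\Pi_t=0$.

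So the range of $\Lambda_t$ lies in that of $\bar\Lambda_t$. Exchanging the models gives $\bar r=r$ and, eventually,

$$
\bar\Lambda_t=\Lambda_tT_t,\qquad T_t\bar g_t=g_t,\qquad\text{with } T_t=\Lambda_t^+\bar\Lambda_t\text{ non-singular}. \tag{A.4}
$$

*Step 2: $T_t$ has period two.* Suppose that two row pencils satisfy $\bar X(u)=X(u)T(u)$ with $T$ rational, and that no $r\times r$ minor of $X$ vanishes identically. Then $T$ is constant. Indeed, since $n>r$, for each $i$ we can solve for $T(u)$ from $r$ rows other than row $i$, and these rows do not involve $u_i$.

Apply this fact and (P) to (A.4) at time $t+1$. Eventually, for all $u$,

$$
\bar\Lambda_{t+1}(u)=\Lambda_{t+1}(u)T_{t+1},\qquad T_{t+1}\bar g_{t+1}(u)=g_{t+1}(u).
$$

Comparing coefficients,

$$
\bar\phi(\bar\Lambda_t)=\phi(\Lambda_t)T_{t+1},\qquad \bar D_i\bar g_t=T_{t+1}'D_ig_t, \tag{A.5}
$$

$$
T_{t+1}(\bar c+\bar B\bar g_t)=c+Bg_t,\qquad T_{t+1}\bar K_t=K_t. \tag{A.6}
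$$

In particular, $T_{t+1}=\phi(\Lambda_t)^+\bar\phi(\bar\Lambda_t)$. After this substitution, (A.4) and (A.5) are rational equations in $u_{t-1}$, so they hold identically by (P). The maps $\phi(\Lambda_t(\cdot))$ and $\bar\phi(\bar\Lambda_t(\cdot))$ are also row pencils. The fact above therefore shows that the expressions for both $T_t$ and $T_{t+1}$ are constant in $u_{t-1}$. As $g_t(\cdot)$ maps onto $\mathbb R^r$, the second part of (A.5) yields

$$
\bar D_i=T_{t+1}'D_iT_t. \tag{A.7}
$$

Comparing the transpose of (A.7) at $t$ with (A.7) at $t+1$ gives $T_{t+2}=T_t$ eventually.

*Step 3: $T_t$ is eventually a constant scaled orthogonal matrix.* For each $s$ with $T_s$ non-singular, consider the equation in $Q\succ0$

$$
T_{s+1}\bar A\,(T_s'QT_s)^{-\bar\beta}T_s'=AQ^{-\beta}. \tag{A.8}
$$

Its coefficients are $\mathcal F_s$-measurable. Both sides are real analytic on a connected set, so either it is an identity or its solution set is null. For large $s$, (A.6) and Step 2 show that $Q=\mathcal I_t$ solves it for $t=s,s+2,\dots$. By Lemma B.2 it is an identity.

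Homogeneity in $Q$ gives $\bar\beta=\beta$. As in A.1, equation (A.8) then reads

$$
R_Q(T_sT_s')=A^{-1}T_{s+1}\bar AT_s'=:R .
$$

By Lemma B.1, $Q^{\beta-1}R$ is symmetric for every $Q\succ0$. Since $\beta\ne1$, the matrix $Q^{\beta-1}$ ranges over all positive definite matrices. Hence $R$ is scalar, and so is $T_sT_s'$.

Write $T_s=q_sO_s$, with $q_s>0$ and $O_s$ orthogonal. By (A.7),

$$
\bar D_1=(O_{s+1}'O_s)\,(q_sq_{s+1}O_s'D_1O_s).
$$

Uniqueness of the polar decomposition gives $O_{s+1}=O_s=:O$, and then $q_sq_{s+1}$ is constant. Equation (A.8) becomes $q_sq_{s+1}O\bar AO'=q_s^{2\beta}A$, so $q_s$ is constant too. Thus eventually $T_t=T=qO$, and the formulas for $\bar A$ and $\bar D_i$ in (4.2) hold.

Eventually $T$ equals the $\mathcal F_{t-2}$-measurable matrix $T_{t-1}$. So (P) extends the first part of (A.6) to $T(\bar c+\bar BT^{-1}g)=c+Bg$ for all $g$. Similarly, for large $s$, the affine equation $\bar\phi(XT_s)=\phi(X)T_s$ holds at $X=\Lambda_t$ for all $t\ge s$. By Lemma B.2 it holds for all $X$. These two identities give the rest of (4.2).

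*Step 4: return to the starting value.* Let $\mathcal T$ be the deterministic set of matrices $T=qO$ satisfying (4.2). The equation $\det\bar D_1=q^{2r}\det D_1$ fixes $q$, so $\mathcal T$ is compact and defined by polynomial equations. Call $t$ *matched* if $\bar\Lambda_t=\Lambda_tT$ and $T\bar g_t=g_t$ for some $T\in\mathcal T$. By Step 3, all large times are matched.

Suppose that $t+1$ is matched, and put $T(u)=\Lambda_{t+1}(u)^+\bar\Lambda_{t+1}(u)$. By (P), the relations

$$
T(u)\in\mathcal T,\qquad \bar\Lambda_{t+1}(u)=\Lambda_{t+1}(u)T(u),\qquad T(u)\bar g_{t+1}(u)=g_{t+1}(u)
$$

hold on a dense set of $u$. Let $u\to0$ along a sequence on which $T(u)\to T_*\in\mathcal T$. Using (4.2), we obtain

$$
\bar\phi(\bar\Lambda_t)=\bar\phi(\Lambda_tT_*),\qquad \bar B\bar g_t=\bar BT_*^{-1}g_t .
$$

Since $\bar\phi$ and $\bar B$ are injective, $t$ is matched. By backward induction, time 1 is matched. The starting values are deterministic, so the matching $T=\Lambda_1^+\bar\Lambda_1$ is deterministic. ∎

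### A.5 Proof of Theorem 4.3

The first assertion was proved in A.1. By (2.3), the matrix $R=A^{-1}T\bar AT'$ equals $R_{\mathcal I}(TT')$ for every $\mathcal I\in\mathcal S$. By Lemma B.1, it lies in the centre of $\mathcal H$, and it is scalar exactly when $TT'$ is. Since every $T=qO$ is admissible, (ii) follows. Sufficiency in (i), and the necessity of Assumption 1, follow as in A.2.

Finally, let $\beta=1/2$, and let $R$ be a non-scalar element of the centre in (i). Its eigenvalues are real, and we make them positive by adding a multiple of $I$. Then $\mathcal I^{-1/2}R\succ0$ for every $\mathcal I\in\mathcal S$, and $W_{\mathcal I}(R)=R'R$ does not depend on $\mathcal I$. The construction in A.2 gives an equivalent parameter with diagonal coefficients and non-scalar $TT'=R'R$. ∎

## B Auxiliary results

**Lemma B.1.** *Let $\mathcal I\succ0$ and $H=\mathcal I^{\beta-1}$. The map $R_{\mathcal I}$ is a diffeomorphism from $\{W\succ0\}$ onto $\{R:HR\succ0\}$, with inverse $W_{\mathcal I}$. The matrix $R_{\mathcal I}(W)$ is scalar if and only if $W$ is. For $\beta=1/2$, $W_{\mathcal I}(R)=R'R$.*

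*Proof.* The map

$$
W\mapsto HR_{\mathcal I}(W)=\mathcal I^{-1/2}(\mathcal I^{1/2}W\mathcal I^{1/2})^{\beta}\mathcal I^{-1/2}
$$

is a composition of diffeomorphisms of the positive definite cone. The formula for the inverse follows from $(\mathcal IW)^\beta=\mathcal I^\beta R$. The statement on scalar matrices follows from $R_{\mathcal I}(wI)=w^\beta I$. For $\beta=1/2$, the relation $HR=R'H$ gives $W_{\mathcal I}(R)=HRH^{-1}R=R'R$. ∎

The remaining lemmas use the notation of A.4 and Assumptions 3 and 4.

**Lemma B.2.** *Fix $s$, and let $\mathcal N_t\subset\mathbb R^{n\times r}$, $t>s$, be null sets depending measurably on $\mathcal F_s$. Then a.s. $\Lambda_t\notin\mathcal N_t$ eventually.*

*Proof.* Condition on $\mathcal F_s$. Near the realized point, $(\Lambda_t,g_t)$ is a smooth function of $(u_{s+1},\dots,u_{t-1})$. Let $\mathcal V_t$ be the range of its Jacobian. By (A.3),

$$
\mathcal V_{t+1}=(M+N_t(u_t))\mathcal V_t+\operatorname{range}G_t .
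$$

Here $M(\Delta,h)=(\phi_0\Delta,Bh)$ is invertible, with $\phi_0$ the linear part of $\phi$. The operator $N_t(u)$ is linear in $u$, and the first component of $N_t(u)(\Delta,h)$ is $\operatorname{diag}(u)V(h)$. Finally, $G_tw=(\operatorname{diag}(w)V(g_t),K_tw)$.

By (P), $M+N_t(u_t)$ is invertible. So $\dim\mathcal V_t$ is non-decreasing, and hence eventually constant. From then on, the range of $(M+N_t(u))^{-1}G_t$ lies in $\mathcal V_t$ at $u=u_t$. This is a rational condition, so by (P) it holds for all $u$ near zero. Differentiating at zero gives

$$
M^{-1}N_t(u)M^{-1}G_tw\in\mathcal V_t\qquad\text{for all }u,w .
$$

The first component of this vector is $\phi_0^{-1}\big(\operatorname{diag}(u)V(B^{-1}K_tw)\big)$. These matrices span $\mathbb R^{n\times r}$, because $K_t$ is onto and the $D_i$ are non-singular.

Thus, eventually, the map $(u_{s+1},\dots,u_{t-1})\mapsto\Lambda_t$ is a submersion at the realized point. For each $t$, the points where it is a submersion and takes a value in $\mathcal N_t$ form a null set, which has probability zero. ∎

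For a row pencil $X(u)=X_0+\operatorname{diag}(u)V$, let $v_i'$ denote the rows of $V$, and put

$$
Q(u)=X(u)'JX(u),\qquad \chi(u,\mu)=\det(\mu I-Q(u)).
$$

Factors of $\chi$ are taken monic in $\mu$.

**Lemma B.3.**

*(a) Fix all coordinates except $s=u_i$. If a polynomial factor $\pi(s,\mu)$ of $\chi$ involves $s$, then for large $s$ the largest eigenvalue of $Q$ is positive, simple and a root of $\pi$. Moreover, $\chi/\pi$ does not involve $s$.*

*(b) If every $v_i\neq0$ and the largest eigenvalue of $Q(0)$ is positive and simple, then this eigenvalue is not frozen.*

*Proof.* (a) The quadratic form $Q$ does not depend on $s$ on the subspace $v_i^\perp$. By the min-max principle, all eigenvalues except the largest stay bounded as $s\to\infty$. Some coefficient of $\pi$ diverges, so its largest root diverges, and this root must be the largest eigenvalue. The roots of $\chi/\pi$ stay bounded, so its coefficients are constant polynomials.

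(b) Suppose that this eigenvalue $\mu$ is frozen, and let $z$ be a unit eigenvector for it at $u=0$. By simplicity, $\mu$ remains the largest eigenvalue for small $u$. The convex quadratic function

$$
z'Q(u)z=\big\|J^{1/2}\big(X_0z+\operatorname{diag}(Vz)u\big)\big\|^2
$$

thus has a local maximum at zero. This forces $Vz=0$, and the function is constantly $\mu$. Hence $Q(u)z=\mu z$ for small $u$, which gives $V'\operatorname{diag}(u)JX_0z=0$. Since every $v_i\ne0$, we get $X_0z=0$, contradicting $\mu>0$. ∎

**Lemma B.4.** *Almost surely, the pencil $\Lambda_t(\cdot)$ eventually has no frozen value.*

*Proof.* For $t\ge2$ and $j\ge0$, consider the row pencil $X_{t,j}(u)=\phi^j(\Lambda_t(u))$. We claim that a.s., for $t\ge3$, every frozen value of $X_{t,j}$ is frozen for $X_{t-1,j+1}$.

Fix the history before time $t-2$, and replace $u_{t-2}$ by a free vector $w$. Then $X_{t,j}(u)$ becomes

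$$
X_{t-1,j+1}(w)+\operatorname{diag}(u)\widetilde V(w),
$$

where $\widetilde V(w)$ has rows $(F_i^jD_ig_{t-1}(w))'$. Expand the associated characteristic polynomial in monomials of $u$, with coefficients $\psi_k(w,\mu)$. For a given $w$, the value $\mu$ is frozen exactly when all $\psi_k(w,\mu)$ vanish. The constant coefficient $\psi_0$ is the polynomial $\chi$ of the pencil $X_{t-1,j+1}$.

Let $\pi$ be an irreducible factor of $\psi_0$ in $\mathbb R[w,\mu]$ that involves some $w_i$. Suppose that $\pi$ divides every $\psi_k$. Fix the other coordinates of $w$ so that $\pi$ still involves $w_i$ and $g_{t-1}(w)$ does not vanish identically on the resulting line. For large $w_i$, all rows of $\widetilde V(w)$ are non-zero. By Lemma B.3(a), the largest eigenvalue at $u=0$ is positive, simple and a root of $\pi$. It is therefore frozen, contradicting Lemma B.3(b).

So $\pi$ is coprime to some $\psi_k$. Their resultant with respect to $\mu$ is a non-zero polynomial in $w$, and they have no common root for $w$ outside a null set. By (P), every frozen value at $w=u_{t-2}$ is a root of a factor of $\psi_0$ that does not involve $w$. This proves the claim.

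By iteration, a frozen value of $X_{t,0}=\Lambda_t(\cdot)$ is frozen for $X_{2,t-2}$. It is then an eigenvalue both of $\mathcal I_t$ and of the deterministic matrix $\phi^{t-1}(\Lambda_1)'J\phi^{t-1}(\Lambda_1)$. The matrices $X$ for which $X'JX$ has an eigenvalue in a given finite set form a null set. Lemma B.2 completes the proof. ∎

**Lemma B.5.** *Let $X$ be a row pencil with no frozen value and no identically vanishing $r\times r$ minor. If $a$ and $b$ are $\mathbb R^r$-valued rational functions with $Q(u)^{-\beta}a(u)=b(u)$ on a set of positive measure, then $a=0$.*

*Proof.* Suppose that $a\ne0$. Let $\pi$ be the monic polynomial of least degree $k\ge1$ over the field $\mathbb R(u)$ with $\pi(Q)a=0$. It divides $\chi$. By Gauss's lemma, $\pi$ and $\chi/\pi$ belong to $\mathbb R[u,\mu]$. Put

$$
P_a=(a,Qa,\dots,Q^{k-1}a),\qquad P_b=(b,Qb,\dots,Q^{k-1}b).
$$

Outside a null set, $P_a$ has rank $k$, its range is invariant under $Q$, and the restriction of $Q$ to this range has characteristic polynomial $\pi(u,\cdot)$. On a set of positive measure we have $Q^{-\beta}P_a=P_b$, and hence

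$$
|\pi(u,0)|^{-\beta}=\frac{\det(P_a'P_b)}{\det(P_a'P_a)}. \tag{B.1}
$$

Since no value is frozen, $\pi$ involves some coordinate $s=u_i$. In particular, $v_i\neq0$. By Fubini's theorem, we can fix the other coordinates so that (B.1) holds for a set of $s$ of positive measure, $\pi$ still involves $s$, and the rows of $X$ other than row $i$ have rank $r$. The last requirement uses $n>r$.

Put $\delta(s)=\det Q$. By the Cauchy–Binet formula, $\delta$ is a positive definite quadratic form in the vector of $r\times r$ minors of $X$. This vector is affine in $s$ and never zero. It is not constant, because $v_i$ can be completed to a basis by $r-1$ of the other rows. So $\delta$ is a quadratic polynomial with two distinct non-real roots.

By Lemma B.3(a), $|\pi(s,0)|$ is a positive constant times $\delta(s)$. By (B.1), $\delta^{-\beta}$ agrees with a rational function $\rho$ on a set of positive measure. Analyticity then gives the rational identity

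$$
\frac1\rho\frac{d\rho}{ds}=-\frac\beta\delta\frac{d\delta}{ds}.
$$

The logarithmic derivative of a rational function has integer residues. The right side has residue $-\beta\notin\mathbb Z$ at each root of $\delta$, a contradiction. ∎
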